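# Measuring Diagnostic Test Performance with Several Imperfect References: Finite-Sample Confidence Sets and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obradović (2024) bounds the sensitivity and specificity of a test evaluated against one imperfect reference. The accompanying confidence sets are asymptotically valid when all cell probabilities are bounded away from zero. This paper allows $K$ arbitrarily dependent references and gives a confidence set that is valid at every sample size $n$, with no restriction on the cells. It then determines, when no dependence restrictions are imposed, how far a valid confidence set must extend beyond the sharp identified set. With one reference of known accuracy, the minimax excess has order $\{\rho^2n\pi(1-\pi)\}^{-1/2}$, where $\pi$ is prevalence and $\rho$ is the correlation between the reference and health status. For several references, suppose that prevalence is bounded away from zero and one, and the references' Youden indices from zero. The worst-case excess is then $K^{(1/2+o(1))K}/\sqrt n$ if their accuracies are known exactly. It has order $\eta^{-1}\sqrt{\log K/n}$ if $K\ge2$ and the accuracies lie in a known box, at distance at least $\eta\in(0,0.01]$ from its faces. All rates are truncated at one, and the same construction attains all three.

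**Keywords:** Sensitivity, specificity, partial identification, finite-sample inference, minimax rates

**JEL classification codes:** C12, C14, I10

## 1 Introduction

A new diagnostic test is usually judged by comparing it with established tests that make errors of their own. Unless those errors are assumed independent of the new test's errors, the comparison generally reveals only a set of possible values for sensitivity and specificity. Obradović (2024) finds that set for one reference whose performance is known exactly or approximately. Theorem 1 of that paper justifies bootstrap confidence sets for its points, asymptotically and uniformly over distributions that give every combination of test results probability at least $\varepsilon>0$.

Three issues remain. Accurate tests rarely disagree, so the cell restriction is least plausible for good tests. Coverage alone says nothing about whether a confidence set is close to the identified set. Finally, many studies use several references, each validated separately, and their $2^{K+1}$ cells cannot all be well populated unless $K$ is small.

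I first extend the sharp bounds to $K$ references. Using the references jointly can shrink the bounds geometrically in $K$, even when intersecting the single-reference bounds gains nothing. I then show that the cell restriction cannot simply be deleted, because coverage of the bootstrap set can tend to zero without it. Theorem 1 gives a replacement that is valid for every $n$, every $K$ and every distribution. It also accommodates the assumption that the tests tend to wrongly agree.

The main results concern the *excess* of a confidence set, the largest distance from one of its points to the identified set. The table gives the smallest worst-case expected excess that a valid procedure can have when no dependence restrictions are imposed.

| References | Knowledge of their accuracy | Minimax excess, truncated at one | Result |
|---|---|---|---|
| $K=1$ | Exact | $\{\rho^2n\pi(1-\pi)\}^{-1/2}$ | Theorem 2 |
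| $K\to\infty$ | Exact | $K^{(1/2+o(1))K}/\sqrt n$ | Theorem 3 |
| $K\ge2$ | A box containing the truth with margin $\eta\le0.01$ | $\eta^{-1}\sqrt{\log K/n}$ | Theorem 4 |

The first row holds for each prevalence and each informative reference. The other rows take the worst case over the assumed accuracies, with prevalence and Youden indices bounded as in Assumption 4. The first and third rows are sharp up to constants at a fixed confidence level.

Several references thus behave very differently from one. With exactly known accuracies, a uniformly small excess requires $K^{(1+o(1))K}$ participants, although the data table has only $2^{K+1}$ cells. When the accuracies are confined to a box with a fixed margin, order $\log K$ participants are necessary and sufficient.

### 1.1 Related Literature

Thibodeau (1981) and Emerson et al. (2018) bound test performance with one reference. Obradović (2024) obtains the sharp joint set and relates it to Cross and Manski (2002). The closest later work is Obradović and Ziegler (2026). For one reference, they use the method of Berger and Boos (1994) to give a finite-sample test of whether the index test induces dilation. Mattner and Mattner (2013) give confidence bounds for comparing two tests without a gold standard.

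Linear programs over labelings consistent with known individual accuracies are familiar in weak supervision (Balsubramani and Freund 2015). Chen, Rambachan and Tamer (2026) use such a program to bound prevalence from dependent reports. Proposition 1 applies this idea to test performance. Proposition 2(b) uses the link between maximum entropy and logistic models developed in that setting by An and Dasgupta (2024).

The confidence set takes a union of exact intervals over completions of the data, in the spirit of Rigdon and Hudgens (2015). Its validity is elementary. The contribution lies in the matching upper and lower bounds, which to my knowledge are new. The upper bounds adapt error-bound arguments of Hoffman (1952), Robinson (1975) and Cook et al. (1986). The lower bounds use standard testing reductions (Tsybakov 2009). The construction for Theorem 3 combines the uniqueness argument of Chow (1961) with the ill-conditioned binary matrices of Alon and Vũ (1997), which build on Håstad (1994).

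Section 2 treats identification and Section 3 inference. Section 4 gives a short application and Section 5 concludes. Auxiliary results and proofs are in the appendices.

## 2 Identification

Let $y\in\{0,1\}$ be health status, $t\in\{0,1\}$ the index test, and $r=(r_1,\dots,r_K)\in\{0,1\}^K$ the references. Write $G$ for a latent distribution of $(t,r,y)$ and $P$ for its observable margin, the distribution of $W=(t,r)$. For $j\in\{0,1\}$, define

$$\theta_j=G(t=j\mid y=j),\qquad s_{jk}=G(r_k=j\mid y=j),\qquad \pi=G(y=1).$$

The parameter of interest is $\theta=(\theta_1,\theta_0)$. Put $s_j=(s_{jk})_{k\le K}$ and $s=(s_1,s_0)$. The Youden index of reference $k$ is $J_k=s_{1k}+s_{0k}-1$.

### 2.1 Assumptions

**Assumption 1 (Sampling).** $W_1,\dots,W_n$ are independent draws from $P$.

**Assumption 2 (Reference Performance).** The vector $s$ belongs to a known set $\mathcal S\subseteq[0,1]^{2K}$ on which every $J_k$ is positive.

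**Assumption 3 (Prevalence).** $0<\pi<1$.

Nothing is assumed about how the references err jointly, and $\mathcal S$ need not be compact. The researcher may also choose a set $\mathcal T$ of pairs $(j,k)$, possibly empty, for which the *tendency to wrongly agree* of Obradović (2024) is maintained:

$$G(t\ne j,\ r_k\ne j,\ y=j)\ge\tfrac12\,G(r_k\ne j,\ y=j).\tag{1}$$

Call $G$ *compatible* if it has margin $P$ and satisfies Assumptions 2 and 3 and the chosen restrictions (1). The sharp identified set $\mathcal H(P,\mathcal S)$ collects the values of $\theta$ over compatible $G$. I write $\mathcal H(P,s)$ when $\mathcal S=\{s\}$.

### 2.2 Identified Set for $(\theta_1,\theta_0)$

Given $s$, prevalence must solve

$$P(r_k=1)=1-s_{0k}+J_k\pi,\qquad k=1,\dots,K.\tag{2}$$

A latent distribution with margin $P$ is described by the labeling rule $q(w)=G(y=1\mid W=w)$. If (2) has a solution in $(0,1)$, let $\mathcal L$ be the set of rules with values in $[0,1]$ that satisfy (1) and

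$$E_P[q]=\pi,\qquad E_P[qr]=\pi s_1.$$

Otherwise let $\mathcal L$ be empty.

**Proposition 1.** *We have $\mathcal H(P,\mathcal S)=\bigcup_{s\in\mathcal S}\mathcal H(P,s)$. The set $\mathcal H(P,s)$ is empty if $\mathcal L$ is empty. Otherwise it is the segment*

$$\{\theta:\ \pi\theta_1+(1-\pi)(1-\theta_0)=P(t=1),\ \ \theta_1^L\le\theta_1\le\theta_1^U\},$$

*where $\theta_1^L$ and $\theta_1^U$ are the extremes of $E_P[tq]/\pi$ over $\mathcal L$. If also $\mathcal T=\emptyset$, then*

$$\theta_1^U=\min_{a\in\mathbb R,\ b\in\mathbb R^K}\Big\{a+\frac1\pi E_P\big(t-a-b'(r-s_1)\big)_+\Big\},\tag{3}$$

*and replacing $t$ by $1-t$ in (3) gives $1-\theta_1^L$.*

For $K=1$, the program separates across the two values of $r$ and returns the bounds in Obradović (2024).

### 2.3 Identifying Power of Additional References

Let $\beta$ be the maximum of $E_P\min(q,1-q)$ over rules in $\mathcal L$ that depend only on $r$, and let $q^*$ attain it. When $\mathcal T=\emptyset$, this is the error rate of the best predictor of $y$ from $r$ under the least favorable compatible distribution.

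**Proposition 2.** *Suppose $\mathcal S=\{s\}$, $\mathcal T=\emptyset$ and $\mathcal L\ne\emptyset$.*

*(a) The width satisfies $\theta_1^U-\theta_1^L\le\beta/\pi$. Equality holds if $P(t=1\mid r)$ lies between $q^*(r)$ and $1-q^*(r)$ almost surely.*

*(b) If all $s_{jk}\in(0,1)$ and the references are independent given $y$ under some compatible distribution, then*

$$\theta_1^U-\theta_1^L\le\sqrt{\frac{1-\pi}{\pi}}\ \prod_{k=1}^K\Big(\sqrt{s_{1k}(1-s_{0k})}+\sqrt{s_{0k}(1-s_{1k})}\Big).$$

The researcher does not impose independence in part (b). If it happens to hold, the bounds that allow arbitrary dependence are already narrow.

**Example 1.** Let $\pi=1/2$. Let all tests be conditionally independent, with sensitivity and specificity $0.9$. Each reference alone gives $\theta_1\in[0.72,0.92]$, so intersecting these bounds leaves width $0.2$.

For odd $K$, the number of erring references is at least the size of the minority vote, plus one if the majority is wrong. Its mean is $0.1K$ under every compatible distribution. Hence $\beta\le0.1K-E_P[\text{minority size}]$. The joint bounds therefore have width at most $0.06$ for $K=3$ and at most $0.019$ for $K=5$.

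## 3 Inference

Maintain Assumptions 1–3 and fix $\alpha\in(0,1/4]$. Call a possibly randomized confidence set $D_n$ *valid* if

$$P(\theta\in D_n)\ge1-\alpha\quad\text{for every }P\text{ and every }\theta\in\mathcal H(P,\mathcal S).$$

Measure its precision by the expected excess

$$\mathcal E(D_n,P)=E_P\sup_{\theta\in D_n}\ \inf_{\theta'\in\mathcal H(P,\mathcal S)}\|\theta-\theta'\|_\infty,$$

where the supremum over an empty set is zero.

Obradović (2024) inverts the studentized bootstrap test of Romano, Shaikh and Wolf (2014). That procedure needs a restriction on the cells, even for the reference performance assumed in that paper's application.

**Proposition 3.** *Let $K=1$, $\mathcal S=\{(0.9,1)\}$ and $\pi=1/2$. At sample size $n\ge2$, let $t\le r$ almost surely and $\theta=(0.9-n^{-2},1)$. The bootstrap confidence set in Obradović (2024, Section 5) covers $\theta$ with probability tending to zero. This holds with or without the tendency to wrongly agree for $y=1$.*

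### 3.1 A Finite-Sample Confidence Set

The model involves $M=2K+2+|\mathcal T|$ conditional probabilities. These are the components of $\theta$ and $s$, and $\tau_{jk}=G(t\ne j\mid r_k\ne j,y=j)$ for $(j,k)\in\mathcal T$. List them as $a_m=G(A_m\mid B_m)$, $m=1,\dots,M$.

Let $I(x,N)$ be the Clopper–Pearson interval for $x$ successes in $N$ trials, with error $\alpha/(2M)$ in each tail and $I(0,0)=[0,1]$. Once statuses are assigned to all participants, each event $A$ has a count $N(A)$.

**Definition 1.** A point $\theta$ belongs to $C_n$ if there are an assignment of statuses and a pair $(s,\tau)\in\mathcal S\times[1/2,1]^{\mathcal T}$ such that $a=(\theta,s,\tau)$ satisfies

$$a_m\in I\big(N(A_m\cap B_m),N(B_m)\big),\qquad m=1,\dots,M.$$

With one perfect reference, the only admissible assignment is $y=r$, and $C_n$ is a product of Clopper–Pearson intervals.

For larger problems a relaxation is easier to compute. Let $\hat P$ be the empirical distribution, and let $\hat G_q$ combine $\hat P$ with a labeling rule $q$. Write $\mathrm{kl}$ for Bernoulli relative entropy and put $c=\log(2M/\alpha)$. Define $\bar C_n$ as the set of $\theta\in[0,1]^2$ for which some $q$ and some $(s,\tau)$ as above satisfy

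$$\hat G_q(B_m)\,\mathrm{kl}\big(\hat G_q(A_m\mid B_m),a_m\big)\le c/n,\qquad m=1,\dots,M.\tag{4}$$

The left side is zero when $\hat G_q(B_m)=0$.

**Theorem 1.** *Under Assumptions 1–3, $C_n\subseteq\bar C_n$, and both sets are valid for every $n$, $K$, $\mathcal S$ and $\mathcal T$.*

**Remark 1.** Suppose $\mathcal S=\mathcal S_1\times\mathcal S_0$ with convex factors. In the variables $q$ and $\hat G_q(B_m)a_m$, checking whether $\theta\in\bar C_n$ is a convex feasibility problem. It involves at most $n$ values of $q$, one for each observed cell.

The upper bounds below are stated for $\bar C_n$, so they also hold for $C_n$.

### 3.2 One Reference

For $K=1$, write $R=P(r=1)$ and $J=J_1$, and let $\pi$ solve (2) for the given $s$. The correlation between $r$ and $y$ is $\rho=J\sqrt{\pi(1-\pi)/\{R(1-R)\}}$. Define

$$v_n(R,s)=\frac1{\rho\sqrt{n\pi(1-\pi)}}=\frac{\sqrt{R(1-R)/n}}{J\pi(1-\pi)}.$$

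**Theorem 2.** *Let $K=1$.*

*(a) For any $\mathcal S$ and $\mathcal T$, if $\mathcal H(P,s)\ne\emptyset$ for all $s\in\mathcal S$, then*

$$\mathcal E(\bar C_n,P)\le C\min\Big\{1,\ \sup_{s\in\mathcal S}v_n(R,s)\Big\},$$

*where $C$ depends only on $\alpha$.*

*(b) Let $\mathcal S=\{s\}$ and $\mathcal T=\emptyset$. For every $s$, every $R\in(1-s_0,s_1)$, every $n$ and every valid $D_n$, some $P$ with $P(r=1)=R$ has*

$$\mathcal E(D_n,P)\ge c_1\min\{1,v_n(R,s)\},$$

*where $c_1>0$ is an absolute constant.*

The constants do not deteriorate with empty cells, rare diseases or nearly uninformative references. Besides widening the identified set, an imperfect reference reduces the effective sample size from $n$ to $\rho^2n$.

### 3.3 Several References with Known Performance

The remaining rates use the following condition. Coverage does not require it.

**Assumption 4 (Nondegeneracy).** $\mathcal T=\emptyset$ and a compatible distribution exists. For a constant $\kappa\in(0,1/4]$, every compatible distribution has $\pi\in[\kappa,1-\kappa]$, and every $J_k\ge\kappa$ throughout $\mathcal S$.

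In the rest of this section, $C$ depends only on $\alpha$ and $\kappa$. Let $\Lambda_d$ be the largest absolute entry in the inverse of any invertible $d\times d$ matrix with entries in $\{0,1\}$. Alon and Vũ (1997) prove that

$$\Lambda_d=d^{(1/2+o(1))d}\quad\text{as }d\to\infty.\tag{5}$$

**Theorem 3.** *Let $\mathcal S=\{s\}$.*

*(a) Under Assumption 4,*

$$\mathcal E(\bar C_n,P)\le C\min\Big\{1,\ K^2\Lambda_{K+1}\sqrt{\log(K+1)/n}\Big\}.$$

*(b) For every $K\ge3$, there are $s$ and $P$ satisfying Assumption 4 with $\kappa=1/4$ such that, for every $n$ and every valid $D_n$,*

$$\mathcal E(D_n,P)\ge\frac1{72}\min\big\{1,\ \Lambda_{K-2}/\sqrt n\big\}.$$

*At this $P$, the parameter is point identified and every cell has probability at least $2^{-K-4}$. The bound holds even if coverage is required only for distributions with this lower bound on the cells.*

**Corollary 1.** *Consider known reference performance under Assumption 4. Fix $\epsilon>0$ and let $K\to\infty$. If $n\ge K^{(1+\epsilon)K}$, the expected excess of $\bar C_n$ tends to zero uniformly over $(s,P)$. If $n\le K^{(1-\epsilon)K}$, the worst-case expected excess of every valid procedure is eventually at least $1/72$.*

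The corollary follows from Theorem 3 and (5). Sparse cells do not explain the lower bound, since all cell probabilities in part (b) can be estimated with vanishing relative error once $n/(K2^K)\to\infty$. The difficulty is that two groups with different patterns of results can have almost the same positivity rate on every reference. Exchanging their statuses changes $\theta$ substantially and barely changes $s$.

This worst case does not arise when there are many weakly dependent references. Let $\bar r=K^{-1}\sum_kr_k$.

**Proposition 4.** *Let $\mathcal S=\{s\}$ and let Assumption 4 hold. For any compatible $G$, put $\omega=G(|\bar r-E_G[\bar r\mid y]|>\kappa/4)$. Then*

$$E_P\sup_{\theta\in\bar C_n}\|\theta-\theta(G)\|_\infty\le C\Big(\omega+\sqrt{\log(K+1)/n}\Big).$$

*If the references are conditionally independent under $G$, then $\omega\le2e^{-\kappa^2K/8}$.*

### 3.4 Imperfect Knowledge of Reference Performance

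Say that $P$ has *margin* $\eta>0$ if, for some compatible $G$, the closed sup-norm ball of radius $\eta$ around $s(G)$ lies in $\mathcal S$. The researcher does not need to know $\eta$.

**Theorem 4.** *Let $K\ge2$.*

*(a) Suppose $\mathcal S=\mathcal S_1\times\mathcal S_0$ with convex factors, Assumption 4 holds, and $P$ has margin $\eta$. Then*

$$\mathcal E(\bar C_n,P)\le C\min\Big\{1,\ \frac1\eta\sqrt{\frac{\log K}n}\Big\}.$$

*(b) For $0<\eta\le1/100$, let $\mathcal S$ be the box with $s_{11}\in[3/4-16\eta,1]$ and every other $s_{jk}\in[3/4,1]$. Let $\mathcal T=\emptyset$. For every $n$ and every valid $D_n$, some $P$ with margin $\eta$ satisfies Assumption 4 with $\kappa=1/4$ and has*

$$\mathcal E(D_n,P)\ge\frac1{300}\min\Big\{1,\ \frac1\eta\sqrt{\frac{\log K}n}\Big\}.$$

**Remark 2.** With one reference, Theorem 2 gives excess $O(n^{-1/2})$ uniformly over boxes under Assumption 4, with no margin. Indeed, the solution of (2) is continuous in $s$, so it stays in $[\kappa,1-\kappa]$ throughout the box. With two references, taking $\eta$ small in Theorem 4(b) shows that no valid procedure has vanishing excess uniformly over boxes.

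**Remark 3.** A researcher can create a margin by widening an assumed interior value of $s$ into a box. This may enlarge the identified set, so Theorems 3 and 4 measure excess relative to different targets.

## 4 Application: The BinaxNOW Antigen Test

Obradović (2024, Table 1) reports the symptomatic sample of Shah et al. (2021). The counts for $(t,r)=(1,1),(0,1),(1,0),(0,0)$ are $199,44,2,684$. Take $s=(0.9,1)$, $\mathcal T=\emptyset$ and $\alpha=0.05$, so that $c=\log160<5.08$.

Perfect specificity forces all 243 reference-positive participants to be labeled ill. Since $254\,\mathrm{kl}(243/254,0.9)>5.6$, at least 12 reference-negative participants must also be labeled ill. The ill group then has at most 201 positive and at least 54 negative index results. Since $255\,\mathrm{kl}(201/255,0.87)>6.5$, every point of $C_n$ has sensitivity below 87%.

The publicized interim figure of 91.7% is therefore rejected with a finite-sample guarantee, although one cell contains only two observations. This calculation is an outer bound. I do not claim that $C_n$ is smaller than the bootstrap set in this sample.

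## 5 Concluding Remarks

Inference on true test performance is possible at every sample size, with any number of dependent references and no lower bound on cell probabilities. One construction attains the minimax rates in the three settings studied here. With many references, those rates depend sharply on whether the assumed accuracies leave a margin.

The constants have not been optimized, and the two bounds in Theorem 3 differ by a factor $K^{o(K)}$. Under the tendency to wrongly agree, I prove coverage for every $K$ and an upper bound on excess for $K=1$, but no matching lower bound.

## Appendix A: Auxiliary Results

Let $h^2(F,F')=\sum_w(\sqrt{F(w)}-\sqrt{F'(w)})^2$. I use the following standard inequalities (Tsybakov 2009, Section 2.4):

$$\mathrm{TV}\le h,\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2},\qquad h^2\le\mathrm{KL}\le\chi^2,\qquad h^2(F^n,F'^n)\le nh^2(F,F').$$

None of these divergences increases under marginalization. Pinsker's inequality gives $\mathrm{kl}(a,b)\ge2(a-b)^2$. For any event $A$, with $h=h(F,F')$,

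$$\big|\sqrt{F(A)}-\sqrt{F'(A)}\big|\le h,\qquad |F(A)-F'(A)|\le2h\sqrt{F(A)}+h^2.\tag{A.1}$$

**Lemma 1.** *Suppose $Q(\theta\in D_n)\ge3/4$, and $\theta$ has distance at least $\gamma$ from each of $\mathcal H(P_1,\mathcal S),\dots,\mathcal H(P_N,\mathcal S)$. If $\mathrm{TV}(N^{-1}\sum_iP_i^n,Q^n)\le1/2$, then $\max_i\mathcal E(D_n,P_i)\ge\gamma/4$. For $N=1$, the total variation condition holds if $n\chi^2(Q\|P_1)\le1/4$.*

*Proof.* The average of $P_i(\theta\in D_n)$ is at least $1/4$. On that event the excess is at least $\gamma$. The last claim follows from $\mathrm{TV}(P_1^n,Q^n)\le\sqrt n\,h(P_1,Q)$. ∎

**Lemma 2.** *Let $\mathcal T=\emptyset$. For each $P$ there is a random variable $\xi>0$, with $E_P\xi\le C_\alpha\sqrt{\log(K+1)/n}$, having the following property. For every $\theta\in\bar C_n$, there are $s\in\mathcal S$ and a latent distribution $G'$ with margin $P$ such that, for all $j$ and $k$,*

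$$\begin{aligned}|G'(t=j,y=j)-\theta_jG'(y=j)|&\le3\xi,\\ |G'(r_k=j,y=j)-s_{jk}G'(y=j)|&\le3\xi.\end{aligned}\tag{A.2}$$

*Proof.* Put $x=(1,t,r)\in\{0,1\}^{K+2}$ and define

$$\Delta=\sup_{\|u\|_1\le1}(E_{\hat P}-E_P)(u'x)_+,\qquad \xi=\Delta+\|E_{\hat P}x-E_Px\|_\infty+\sqrt{c/n}.$$

Symmetrization bounds $E\Delta$ by twice a Rademacher average. By the contraction principle, composing a class with a 1-Lipschitz function does not increase its Rademacher average, taken without absolute values (Ledoux and Talagrand 1991, Section 4.2). Hence, for independent random signs $\sigma_i$,

$$E\Delta\le2E\Big\|\frac1n\sum_i\sigma_ix_i\Big\|_\infty\le2\sqrt{\frac{2\log(2K+4)}n}.$$

Symmetrization gives the same bound for the mean of the second term in $\xi$.

The compact convex set $Z=\{E_P[qx]:0\le q\le1\}$ has support function $u\mapsto E_P(u'x)_+$. Let $(q,s)$ satisfy (4) for $\theta$. The sup-norm distance from $E_{\hat P}[qx]$ to $Z$ is

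$$\max_{\|u\|_1\le1}\big\{E_{\hat P}[q\,u'x]-E_P(u'x)_+\big\}\le\Delta.$$

Take $G'$ corresponding to a nearest point of $Z$. For both values of $j$, the expectations of $\mathbf 1\{y=j\}x$ under $G'$ and $\hat G_q$ differ by at most $\xi$ in each coordinate.

By (4) and Pinsker's inequality, the left sides of (A.2) are at most $\xi$ with $\hat G_q$ in place of $G'$. Each involves two coordinates of $E[\mathbf 1\{y=j\}x]$, with coefficients in $[-1,1]$. Passing to $G'$ therefore adds at most $2\xi$. ∎

**Lemma 3.** *Let $A$ be a binary matrix with $d$ rows. For any vectors $\mu'$ and $\mu^*$, there is $\mu''$ lying coordinatewise between them such that $A\mu''=A\mu^*$ and*

$$\|\mu''-\mu'\|_1\le d^2\Lambda_d\|A(\mu^*-\mu')\|_\infty.$$

*Proof.* Let $b=\mu^*-\mu'$. Consider the polyhedron of vectors $x$ with $Ax=Ab$, with $x_ib_i\ge0$ for all $i$, and with $x_i=0$ whenever $b_i=0$. It contains $b$ and contains no line. Thus $b=x+x'$, where $x$ is a convex combination of vertices and $x'$ is a recession direction. Both obey the sign restrictions, so $x_i$ lies between $0$ and $b_i$.

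A vertex is supported on linearly independent columns of $A$. Its nonzero part is therefore the inverse of a binary matrix of order at most $d$, applied to a subvector of $Ab$. The sequence $\Lambda_d$ is nondecreasing, as one sees by adjoining an identity block. Each vertex thus has $\ell_1$ norm at most $d^2\Lambda_d\|Ab\|_\infty$. Take $\mu''=\mu'+x$. ∎

## Appendix B: Proofs

**Proof of Proposition 1.** A compatible distribution with reference performance $s$ satisfies (2) and has $q\in\mathcal L$. Conversely, $q\in\mathcal L$ gives prevalence $\pi$ and sensitivities $s_1$. By (2),

$$E_P[(1-q)r_k]=P(r_k=1)-\pi s_{1k}=(1-\pi)(1-s_{0k}),$$

so it also gives specificities $s_0$.

The restrictions (1) are linear in $q$, so $\mathcal L$ is a polytope. Hence $\theta_1=E_P[tq]/\pi$ ranges over a closed interval, and $P(t=1)$ determines $\theta_0$.

When $\mathcal T=\emptyset$, attach multipliers $a$ and $b$ to $E_Pq=\pi$ and $E_P[q(r-s_1)]=0$. Maximizing the Lagrangian over $0\le q\le1$ gives $\pi a+E_P(t-a-b'(r-s_1))_+$. Linear programming duality yields (3). The same argument applies to $1-t$. ∎

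**Proof of Proposition 2.** (a) Let $q^U$ and $q^L$ attain the endpoints, and let $\bar q$ be their average. They have the same mean, so

$$\pi(\theta_1^U-\theta_1^L)=E_P[(t-\tfrac12)(q^U-q^L)]\le\tfrac12E_P|q^U-q^L|\le E_P\min(\bar q,1-\bar q).$$

The rule $E_P[\bar q\mid r]$ belongs to $\mathcal L$. Jensen's inequality therefore bounds the last expression by $\beta$.

For equality, write $p(r)=P(t=1\mid r)$. Given $r$, couple $t$ and $y$ with success probabilities $p$ and $q^*$. The probability of $t=y=1$ can range over a Fréchet interval of length $\min(p,1-p,q^*,1-q^*)$. Under the stated condition, this length has mean $\beta$.

(b) Under conditional independence, $q_0(r)=G(y=1\mid r)$ has an affine logit $\ell(r)$. Let $\mathrm{ent}$ denote binary entropy with natural logarithms. For any $q\in\mathcal L$, entropy is at most cross-entropy, so

$$E_P\,\mathrm{ent}(q)\le E_P[\log(1+e^\ell)-q\ell]=E_P\,\mathrm{ent}(q_0).$$

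The equality holds because $E_P[q\ell]=\pi\ell(s_1)$ is the same throughout $\mathcal L$. For $x\in[0,1]$,

$$\min(x,1-x)\le\frac{\mathrm{ent}(x)}{2\log2}\le\sqrt{x(1-x)}.$$

The first inequality follows from concavity. The second follows from the bound $\mathrm{ent}(x)\le(\log2)\{4x(1-x)\}^{1/\log4}$ of Topsøe (2001). Therefore

$$\beta\le E_P\sqrt{q_0(1-q_0)}=\sqrt{\pi(1-\pi)}\sum_r\sqrt{G(r\mid y=1)G(r\mid y=0)}.$$

The sum factors over the references. Apply part (a). ∎

**Proof of Proposition 3.** Put $\delta=n^{-2}$. Since $t\le r$, restriction (1) holds for $y=1$, and $P(t\ne r)=\delta/2$. With probability tending to one, $t_i=r_i$ for every $i$.

On this event, the seven moment functions in Obradović (2024, Appendix B), evaluated at the true parameter, are affine in $r_i$. Their slopes are

$$0.9^{-1}\,(\delta,\ 0.1+\delta,\ 1+\delta,\ -\delta,\ -\delta,\ -0.1-\delta,\ \delta).$$

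Under the tendency to wrongly agree, $-0.05-\delta$ replaces the sixth entry. All slopes are nonzero.

The first moment function equals $\delta r_i/0.9$. The studentized maximum statistic is thus at least $\{n\hat R/(1-\hat R)\}^{1/2}$, where $\hat R=\hat P(r=1)\to0.45$ in probability. It therefore diverges.

Each centered and studentized bootstrap moment equals, up to sign, the corresponding statistic for $r$. The second-step recentering terms are nonpositive, so the critical value is $O_P(1)$. The first sample moment is positive, so the first-step region is not contained in the nonpositive orthant. The test rejects with probability tending to one. ∎

**Proof of Theorem 1.** Let $\theta\in\mathcal H(P,\mathcal S)$, and generate the sample together with statuses from a compatible $G$ having this $\theta$. If the conditioning event for $\tau_{jk}$ is null, set $\tau_{jk}=1/2$.

Given $N(B_m)$, the count $N(A_m\cap B_m)$ is binomial with success probability $a_m$. Its interval misses $a_m$ with probability at most $\alpha/M$. By a union bound, the generated statuses satisfy Definition 1 with probability at least $1-\alpha$.

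By the binomial Chernoff bound, $a\in I(x,N)$ implies $N\,\mathrm{kl}(x/N,a)\le c$. Given an assignment, let $q(w)$ be the fraction of cell $w$ labeled ill. Then (4) holds, so $C_n\subseteq\bar C_n$. ∎

**Proof of Theorem 2(a).** Here $\lesssim$ hides absolute constants. Put $\xi=h(\hat P,P)+\sqrt{c/n}$. Since $E\chi^2(\hat P\|P)\le3/n$, we have $E\xi\le(\sqrt3+\sqrt c)/\sqrt n$.

Take $\theta\in\bar C_n$, with $q$ and $s$ satisfying (4). Exchanging the two values of all variables if necessary, assume $\pi\le1/2$. Define $\delta=\xi\sqrt{R(1-R)}/J$. It suffices to show that the distance from $\theta$ to $\mathcal H(P,s)$ is $\lesssim\delta/\pi$. Distances are at most one, so we may assume $\delta\le c_0\pi$ for a small absolute constant $c_0$.

Equation (2) gives $R\ge J\pi$ and $1-R\ge J/2$. Hence $R(1-R)/J^2\ge\max(\pi,R)/2$ and $R(1-R)\ge J\pi/2$. It follows that

$$\xi\sqrt{\pi+R}\le2\delta,\qquad \xi\le2c_0\sqrt\pi,\qquad \xi\le2c_0\sqrt{R(1-R)}.\tag{B.1}$$

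*Step 1: Prevalence.* Write $\hat G=\hat G_q$ and $\hat\pi=\hat G(y=1)$. Let $G'$ combine $P$ with the same rule $q$, so that $h(G',\hat G)=h(P,\hat P)$. Let $F$ and $F_0$ be the distributions of $(r,y)$ with performance $s$ and prevalences $\hat\pi$ and $\pi$, respectively.

By (4), the $(r,y)$ margin of $\hat G$ has relative entropy at most $2c/n$ from $F$. The $(r,y)$ margins of both $\hat G$ and $G'$ are thus within Hellinger distance $2\xi$ of $F$. Apply (A.1) to the value of $r$ that is less likely under $P$:

$$J|\hat\pi-\pi|\lesssim\xi\sqrt{R(1-R)}+\xi^2\lesssim J\delta.$$

For small $c_0$, this implies $\pi/2\le\hat\pi\le3\pi/2$.

*Step 2: Reference performance.* Let $B=\{y=1\}\cup\{r=1\}$. Step 1 gives $F(B)\lesssim\pi+R$. By (A.1) and (B.1), the same bound holds for $\hat G(B)$ and $G'(B)$.

Applying them again shows that $\hat G$ and $G'$ differ by $\lesssim\delta$ on subevents of $B$. So do $G'$ and $F$ on the subevents determined by $(r,y)$. Since $\mathrm{TV}(F,F_0)=|\hat\pi-\pi|$,

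$$|G'(r=k,y=1)-F_0(r=k,y=1)|\lesssim\delta,\qquad k=0,1.$$

The distributions $G'$ and $F_0$ have the same margin for $r$. Changing $y$ on mass $\lesssim\delta$ therefore produces $G''$ with $(t,r)$ margin $P$ and $(r,y)$ margin $F_0$.

*Step 3: Wrong agreement.* Suppose (1) is maintained for status $j$. Its events lie in $B$. By (4) and Pinsker's inequality, $\hat G$ violates it by at most $\xi\sqrt{\hat G(B)}\lesssim\delta$. Hence $G''$ violates it by $\lesssim\delta$.

Given the two margins, the slice $r=1-j$ has one free entry, $z=G''(t=j,r=1-j,y=j)$, which ranges over an interval. Restriction (1) reads $z\le F_0(r=1-j,y=j)/2$. Some point of the interval satisfies this because $\mathcal H(P,s)\ne\emptyset$. Lowering $z$ by $\lesssim\delta$ restores the restriction and leaves the other slice unchanged. After these adjustments $G''$ is compatible.

*Step 4: Distance.* By (4), $|\theta_1-\theta_1(\hat G)|\lesssim\xi/\sqrt\pi\lesssim\delta/\pi$. The events defining sensitivity lie in $B$, so $|\theta_1(\hat G)-\theta_1(G'')|\lesssim\delta/\pi$.

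For specificity, $\hat G(y=0)\ge1/4$ and $\mathrm{TV}(\hat G,G'')\lesssim\xi+\delta$. Together with (4), these give $|\theta_0-\theta_0(G'')|\lesssim\xi+\delta\lesssim\delta/\pi$. ∎

**Proof of Theorem 2(b).** Again assume $\pi\le1/2$. Every $P$ with $P(r=1)=R$ has a nonempty identified set, on which

$$\theta_1\le P(t=1)/\pi.\tag{B.2}$$

*Case 1: $\rho>1/2$.* Generate $(r,y)$ with prevalence $\pi$ and performance $s$. Let $t=yU$, where $U$ is an independent Bernoulli variable. Its mean is $1/2$ under $P$ and $1/2+\gamma$ under $Q$, with $\gamma=\min\{1/2,(16n\pi)^{-1/2}\}$.

Then $n\chi^2(Q\|P)\le4n\pi\gamma^2\le1/4$. The point $(1/2+\gamma,1)$ lies in $\mathcal H(Q,s)$ and, by (B.2), has distance at least $\gamma$ from $\mathcal H(P,s)$. Since $v_n\le\sqrt{8/(n\pi)}$, Lemma 1 gives the claim.

*Case 2: $\rho\le1/2$.* Put

$$\gamma=\min\Big\{\frac12,\ \frac{\sqrt{R(1-R)/n}}{2J\pi}\Big\}\ge\frac14\min\{1,v_n\}.$$

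Generate $Q$ with performance $s$, prevalence $\pi'=(1-\gamma)\pi$ and $t=y$. Then $(1,1)\in\mathcal H(Q,s)$ and $R'=Q(r=1)=R-J\gamma\pi$. Define $P$ by $P(r=1)=R$ and $P(t\mid r)=Q(t\mid r)$. We have

$$n\chi^2(Q\|P)=\frac{n(J\gamma\pi)^2}{R(1-R)}\le\frac14.$$

The regression of $t$ on $r$ under $Q$ has slope $J\pi'(1-\pi')/\{R'(1-R')\}$. Also $R'\ge R/2$, $1-R'\ge1-R$ and $\pi'(1-\pi')\le\pi(1-\pi)$. Therefore

$$P(t=1)=\pi'+\gamma\pi\frac{J^2\pi'(1-\pi')}{R'(1-R')}\le\pi'+2\rho^2\gamma\pi\le(1-\gamma/2)\pi.$$

By (B.2), the point $(1,1)$ has distance at least $\gamma/2$ from $\mathcal H(P,s)$. Apply Lemma 1. ∎

**Proof of Theorem 3(a).** Fix a compatible $G^*$. Take $\theta\in\bar C_n$, and take $\xi$ and $G'$ from Lemma 2. Equations (A.2) and (2) give $J_k|G'(y=1)-\pi|\le6\xi$. With $z=(1,r)$, it follows that

$$\|E_{G'}[yz]-E_{G^*}[yz]\|_\infty\le9\xi/\kappa.\tag{B.3}$$

Apply Lemma 3 to the matrix with columns $z(w)$, taking $\mu'(w)=G'(W=w,y=1)$ and $\mu^*(w)=G^*(W=w,y=1)$. The resulting $\mu''$ satisfies $0\le\mu''\le P$ and has the same moments of $z$ as $\mu^*$. By Proposition 1 it defines a compatible $G''$. Moreover, (A.2) gives

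$$|G''(t=j,y=j)-\theta_jG''(y=j)|\le3\xi+9(K+1)^2\Lambda_{K+1}\xi/\kappa.$$

Divide by $G''(y=j)\ge\kappa$. Then take the supremum over $\theta$ and the expectation. ∎

**Proof of Theorem 3(b).** *Step 1: Two groups with nearly equal means.* Put $d=K-2$. Choose a binary matrix attaining $\Lambda_d$, with columns $z_1,\dots,z_d$. Let $(u_1,\dots,u_d)$ be a column of its inverse that contains an entry of absolute value $\Lambda_d$, say column $l$.

Set $z_0=0$ and $u_0=-\sum_{i\ge1}u_i$. Then $\sum_iu_i=0$ and $\sum_iu_iz_i=e_l$, the $l$th unit vector. Consequently $V=\sum_i(u_i)_+\ge\Lambda_d\ge1$.

Let $\nu_1$ and $\nu_0$ put masses $(u_i)_+/V$ and $(-u_i)_+/V$ on $z_i$. These are probability distributions with disjoint supports. The mean of $\nu_1$ exceeds that of $\nu_0$ by $e_l/V$.

The points $z_0,\dots,z_d$ are affinely independent. Some affine function $\ell_0$ is therefore positive on the support of $\nu_1$ and negative on that of $\nu_0$. Perturb its intercept so that it has no zero on $\{0,1\}^d$. For $L$ larger than the maximum of $|\ell_0|$ on that cube, define

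$$\ell(r)=\ell_0(r_1,\dots,r_d)+L(r_{K-1}+r_K-1).$$

This function has no zero on $\{0,1\}^K$.

*Step 2: The distribution $P$.* Let $G$ be the following mixture.

1. With probability $1/8$, $(t,r)$ is uniform and $y=\mathbf 1\{\ell(r)>0\}$.
2. For each $j$, with probability $1/16$, we have $t=y=j$, $(r_1,\dots,r_d)\sim\nu_j$ and $(r_{K-1},r_K)=(1,0)$.
3. For each $j$, with probability $3/8$, we have $t=y=j$ and $r_k=j$ for $k\ne l$, while $r_l=j$ with probability $7/8$.

Let $P$ be its observable margin and let $s=s(G)$. Every cell has probability at least $2^{-K-4}$, and $\pi\in[7/16,9/16]$. Since $G(r_k=j,y=j)\ge21/64$ for both $j$,

$$J_k\ge\frac{21}{64}\Big(\frac1\pi+\frac1{1-\pi}\Big)-1\ge\frac5{16}.$$

Thus Assumption 4 holds with $\kappa=1/4$.

In every component $y=\mathbf 1\{\ell>0\}$. Any $q\in\mathcal L$ has $E_P[q\ell]=\pi\ell(s_1)$, so $E_P[(\mathbf 1\{\ell>0\}-q)\ell]=0$. The integrand is nonnegative and $\ell$ never vanishes. Hence $q=\mathbf 1\{\ell>0\}$, and $\mathcal H(P,s)=\{\theta(G)\}$.

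*Step 3: A nearby distribution.* Put $\gamma=\min\{1/2,V/\sqrt n\}$ and $\zeta=\gamma/(6V)\le1/12$. Form $\tilde G$ by making two changes to $G$. In component 2, reverse $y$ with probability $\gamma$, independently of $(t,r)$. In component 3, replace $7/8$ by $7/8+\zeta$.

Prevalence is unchanged. The vector $E[yr]$ changes by

$$\Big(-\frac\gamma{16V}+\frac{3\zeta}8\Big)e_l=0,$$

and $E[(1-y)r]$ changes by the negative of this amount. Thus $s(\tilde G)=s$. Sensitivity of the index test falls by $\gamma/(16\pi)\ge\gamma/9$.

Let $Q$ be the observable margin of $\tilde G$. It obeys the same lower bound on the cells. Only the change to component 3 affects the observables, so

$$n\chi^2(Q\|P)\le n\cdot\frac34\cdot\frac{\zeta^2}{7/64}=\frac{4n\gamma^2}{21V^2}\le\frac14.$$

Lemma 1, applied to $\theta(\tilde G)$, gives $\mathcal E(D_n,P)\ge\gamma/36$. ∎

**Proof of Proposition 4.** Let $m_j=E_G[\bar r\mid y=j]$, so that $m_1-m_0\ge\kappa$. Put $\ell=\bar r-(m_1+m_0)/2$ and $y^*=\mathbf 1\{\ell>0\}$. Outside an event of $G$-probability $\omega$, we have $y=y^*$ and $|\ell|\ge\kappa/4$. Since $|\ell|\le1$, it follows that $E_G[(y^*-y)\ell]\le\omega$.

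For $\theta\in\bar C_n$, take $G'$ from Lemma 2. Both distributions have margin $P$, so (B.3) gives

$$E_{G'}[|\ell|\mathbf 1\{y\ne y^*\}]=E_{G'}[(y^*-y)\ell]\le\omega+18\xi/\kappa.$$

Hence $G'(y\ne y^*)\le\omega+(4/\kappa)(\omega+18\xi/\kappa)$. Therefore

$$\mathrm{TV}(G,G')\le G(y\ne y^*)+G'(y\ne y^*)\le C(\omega+\xi).$$

Now (A.2) and $G(y=j)\ge\kappa$ give $\|\theta-\theta(G)\|_\infty\le C(\omega+\xi)$. Take expectations. The final claim is Hoeffding's inequality conditional on $y$. ∎

**Proof of Theorem 4(a).** Let $G^*$ be a compatible distribution with margin $\eta$, and let $s^*$ be its reference performance. For $\theta\in\bar C_n$, take $s$ and $G'$ from Lemma 2. Put $\lambda=3\xi/(\kappa\eta)$. If $\lambda>1$, the excess is trivially at most $\lambda$. Otherwise define $G''=(1-\lambda)G'+\lambda G^*$.

Write $\pi'_j=G'(y=j)$ and $\pi_j^*=G^*(y=j)$. By (A.2), the vector $(G'(r_k=j,y=j))_k$ equals $\pi'_js_j+b_j$ with $\|b_j\|_\infty\le3\xi$. The corresponding vector for $G''$ is

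$$(1-\lambda)\pi'_js_j+\lambda\pi_j^*\Big(s_j^*+\frac{(1-\lambda)b_j}{\lambda\pi_j^*}\Big).$$

The vector in parentheses is within $\eta$ of $s_j^*$, so it lies in $\mathcal S_j$. Thus $s_j(G'')$ is a convex combination of two points of $\mathcal S_j$. Both statuses have positive probability because $\lambda>0$, so $G''$ is compatible.

Assumption 4 now gives $G''(y=j)\ge\kappa$. By (A.2), $\|\theta-\theta(G'')\|_\infty\le(3\xi+\lambda)/\kappa$. Take expectations. ∎

**Proof of Theorem 4(b).** *Step 1: Construction.* Let $Q$ be a mixture of five types.

| Type | $t$ | $r_1$ | $r_2,\dots,r_K$ | Probability |
|---|---|---|---|---|
| 1 | 1 | 1 | All one | $3/8-8\eta$ |
| 2 | 1 | 0 | All one | $1/8+8\eta$ |
| 3 | 0 | 0 | All one | $1/16$ |
| 4 | 0 | 1 | All zero | $1/8$ |
| 5 | 0 | 0 | Independent Bernoulli$(1/5)$ | $5/16$ |

With $y=t$, every reference has false positive rate $1/4$. The false negative rate is $1/4+16\eta$ for the first reference and zero for the others. Hence $(1,1)\in\mathcal H(Q,\mathcal S)$.

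Put

$$\gamma=\min\Big\{\frac1{16},\ \frac1\eta\sqrt{\frac{\log K}{5120\,n}}\Big\}.$$

For $k=2,\dots,K$, obtain $P_k$ from $Q$ by raising the success probability of $r_k$ in type 5 by $256\eta\gamma/5$.

*Step 2: Each $P_k$ has margin $\eta$.* Label all of types 1 and 2 as ill. Also label as ill mass $1/32+11\eta/8$ of type 3 and mass $3/32-11\eta/8$ of type 4. Prevalence is then $5/8$. For $l\ge2$, the error rates are

$$\begin{aligned}1-s_{11}&=\tfrac14+15\eta,&1-s_{01}&=\tfrac1{12}+\tfrac{11}3\eta,\\ 1-s_{1l}&=\tfrac3{20}-\tfrac{11}5\eta,&1-s_{0l}&=\tfrac14-\tfrac{11}3\eta+\tfrac{128}3\eta\gamma\,\mathbf 1\{l=k\}.\end{aligned}$$

Since $\eta\le1/100$ and $\gamma\le1/16$, each is at least $\eta$ from both ends of its permitted interval.

*Step 3: The identified sets.* On the event $\{r_1=0,r_k=1\}$, either reference 1 is falsely negative or reference $k$ is falsely positive. Every distribution compatible with $P_k$ therefore satisfies

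$$\tfrac14+16\eta\big(\tfrac12+\gamma\big)=P_k(r_1=0,r_k=1)\le\pi\big(\tfrac14+16\eta\big)+\tfrac14(1-\pi).$$

This gives $\pi\ge1/2+\gamma$. In addition, $1/2-8\eta=P_k(r_1=1)\ge\pi(3/4-16\eta)$, which gives $\pi\le3/4$. All Youden indices on $\mathcal S$ exceed $1/4$, so Assumption 4 holds.

Since $P_k(t=1)=1/2$, every point of $\mathcal H(P_k,\mathcal S)$ has $\theta_1\le1/(1+2\gamma)\le1-\gamma$.

*Step 4: Indistinguishability.* Reveal each participant's type, which cannot decrease any divergence. Let $L_k$ be the resulting one-observation likelihood ratio of $P_k$ to $Q$. Independence within type 5 gives $E_Q[L_kL_l]=1$ for $k\ne l$, while

$$E_Q[L_k^2]=1+\frac5{16}\cdot\frac{(256\eta\gamma/5)^2}{4/25}=1+5120\eta^2\gamma^2\le1+\frac{\log K}n.$$

Consequently,

$$\chi^2\Big(\frac1{K-1}\sum_{k=2}^KP_k^n\ \Big\|\ Q^n\Big)\le\frac{(1+n^{-1}\log K)^n-1}{K-1}\le1.$$

The total variation distance is at most $1/2$. Lemma 1, applied to $(1,1)$, gives $\max_k\mathcal E(D_n,P_k)\ge\gamma/4$. The stated bound follows because $4\sqrt{5120}<300$. ∎
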